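# The Minimum Delay of Strongly Convex Wireless Federated Learning with Many Users and Large Models

Claude

*Autonomous unpublished manuscript*

**Abstract**—The delay distribution of wireless federated learning (FL) has been analyzed for prescribed algorithms and payloads. We determine, to first order, the smallest worst-case delay that any protocol can guarantee at a given timeout probability. There are $K$ users with nonnegative, smooth, strongly convex losses of condition number $\kappa=K^{\theta+o(1)}\ge4$, where $0\le\theta<1$. Their orthogonal uplinks fade independently over users and slots, and each carries a random number $\rho$ of nats per model parameter per slot. The downlink and computation are free. For accuracy $K^{-a}$ with $a>1-\theta$ and timeout probability $K^{-b}$, the minimum delay is $(\tau+o(1))\ln K$ slots when first the model dimension and then $K$ tend to infinity. The constant $\tau$ is explicit for every law of $\rho$. As $a\to\infty$, the optimal convergence rate per slot tends to $-(2-\theta)\ln\mathbb E\,e^{-2\rho/(2-\theta)}$. Unless the channel is static, this is strictly below the ergodic rate $2\mathbb E\rho$, even for a constant timeout probability.

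**Index Terms**—Wireless federated learning, delay distribution, stragglers, effective capacity, large deviation theory, communication complexity.

## I. Introduction

A wireless FL task with a deadline is governed by three quantities: the accuracy required, the time available, and the probability of a timeout. Li et al. [1] studied their relation for one algorithm, in which all users upload a fixed number of nats in every iteration. They approximated one upload by the saddle point method, the slowest of $K$ uploads by extreme value theory, and the sum over iterations by large deviation theory. The number of iterations came from an upper bound or from experiments. That analysis does not say how much of the delay is caused by the channel and how much by the algorithm. A protocol could change its payload, use incomplete uploads, or stop waiting for slow users. For resource budgeting one would like to know the best delay distribution over all such choices.

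Earlier results address parts of this question. Scheduling and resource allocation have been optimized for given learning algorithms [2]–[4]. For static links, the study of the bits needed for convex optimization goes back to [5]. Lin, Kostina and Hassibi [6] found sharp contraction factors for quantized gradient methods with one worker and a fixed rate. With many workers, compressing gradient differences gives linear convergence [7]. He, Huang and Yuan [8] obtained order-optimal bounds for synchronous linear-span algorithms with independent unbiased compressors. Order-optimal time complexities are also known in stochastic oracle models with heterogeneous or time-varying speeds [9], [10]. Bounds up to constant factors cannot decide whether fading reduces the achievable convergence rate.

Laplace transforms of a random rate appear in effective capacity [11] and in control over random channels [12], [13]. There the argument of the transform is set by a tail or moment requirement. Here such a transform governs even the median delay, and its argument is set by the optimization problem.

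The results below assume the model of Section II: independent and identically distributed (i.i.d.) uplink rates, a free downlink, a condition number polynomially smaller than $K$, and accuracy and timeout targets polynomial in $1/K$.

- We give a protocol that does not depend on the targets, and bound its delay quantiles for every model dimension $m\ge K$ (Theorem 1).
- We show that, for large $m$, a sum of maxima of upload times bounds the worst-case delay of every protocol from below (Lemma 3). This is the type of random variable studied in [1]. The bound covers arbitrary encodings and asynchronous protocols, even if they know the future channel.
- We prove that the two bounds have the same leading constant, for every fading law (Theorem 2).
- We derive the optimal convergence rate and timeout exponent at high accuracy (Corollaries 1 and 2).

To our knowledge, this is the first characterization of the minimum training delay over fading uplinks with an exact leading constant. Several tools are borrowed. The protocol stores gradient estimates as in [7], uses the proximal continuation of Davis et al. [14], and uses the one-bit Gaussian estimator of [15]. The converse builds on pointer chasing [16] and on ridge functions with hidden, nearly orthogonal directions, as in [17].

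Section II describes the model. Section III states the results, and Section IV evaluates them for three channels. Section V concludes, and the proofs are in the appendices.

## II. System Model

### A. Federated Learning Model

A base station (BS) serves $K$ users. User $k$ holds a twice continuously differentiable loss $L_k:\mathbb R^m\to\mathbb R$. The global loss $L=\frac1K\sum_kL_k$ has minimizer $w^\star$ and minimum $L^\star$. Let $\mathcal F$ be the set of tuples $(L_1,\dots,L_K)$ with

$$
L_k\ge0,\qquad I\preceq\nabla^2L_k\preceq\kappa I,\qquad L(0)\le1. \tag{1}
$$

After rescaling, these are the curvature assumptions of [1], together with nonnegativity and a known bound on the initial loss. A model $w$ is *$\epsilon$-accurate* if $L(w)-L^\star\le\epsilon$. We use two standard consequences of (1):

$$
\frac1K\sum_k\|\nabla L_k(w^\star)\|^2\le2\kappa,\qquad 
\frac1K\sum_k\|\nabla L_k(w)-\nabla L_k(w^\star)\|^2\le2\kappa\,(L(w)-L^\star). \tag{2}
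$$

### B. Transmission and Computation Model

The uplinks are orthogonal, and time is measured in fading slots. During slot $t$, user $k$ transmits at the constant rate of $m\rho_k(t)$ nats per slot. The $\rho_k(t)$ are i.i.d. copies of a finite random variable $\rho\ge0$ with $\Pr\{\rho>0\}>0$. The law of $\rho$ is fixed, so the bandwidth scales with the model size. Define

$$
\psi(s)=-\ln\mathbb E\,e^{-2s\rho},\qquad s\ge0.
$$

This function is continuous, concave and strictly increasing, and $\psi(0)=0$.

Let $S_k(t,t')$ be the integral of $\rho_k$ over $(t,t']$. The $i$-th bit of user $k$ is delivered when $mS_k(0,t)$ reaches $i\ln2$. The rates of a slot are known when it starts, and shared randomness is available. Downlink transmission and computation take no time.

A *protocol* lets each bit be any function of the sender's loss, the bits delivered earlier by all users, the known rates, and the shared randomness. The output of the BS is a function of the last three.

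### C. Minimum Delay

Let $T^\star(\epsilon,\delta)$ be the least integer $t$ for which some protocol outputs, by time $t$, an $\epsilon$-accurate model with probability at least $1-\delta$ on every instance in $\mathcal F$. Thus $T^\star(\epsilon,\cdot)$ gives the best possible delay quantiles. We let $K\to\infty$ with

$$
\kappa=K^{\theta+o(1)}\ge4,\qquad \epsilon=K^{-a+o(1)},\qquad \delta=K^{-b+o(1)}\le\tfrac12, \tag{3}
$$

where $0\le\theta<1$, $a>1-\theta$ and $b\ge0$ are fixed. A fixed condition number has $\theta=0$, and a fixed timeout probability has $b=0$. With $x_+=\max\{x,0\}$, put

$$
\boxed{\ \tau(a,b,\theta)=\max_{\substack{D\in\mathbb N\\ 1\le D\le a/(1-\theta)}}\ \inf_{s>0}\ \frac{s\big(a-D(1-\theta)\big)+D(1-s)_++b}{\psi(s)}.\ } \tag{4}
$$

## III. Delay Analysis in Wireless FL Systems

### A. Delay of a Successive Refinement Protocol

The BS and user $k$ keep a common estimate $h_k$ of $\nabla L_k(w^\star)$. Set $\omega=e^{-\ln^2K}$ and

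$$
u_k=\omega+\|\nabla L_k(w^\star)-h_k\|^2,\qquad V=\frac1K\sum_ku_k .
$$

The first lemma turns gradient estimates into a model and gains a factor of nearly $K$.

**Lemma 1.** Assume (3), let $K$ be large, and let $m\ge K$. There are a one-slot procedure and a factor $\Lambda_0=(\ln K)^{O(1)}$ with the following property. If $V\le K^2$ when the slot starts, then with conditional probability at least $1-K^2\omega$ the output $\hat w$ satisfies

$$
L(\hat w)-L^\star\le\Lambda_0V/K .
$$

*Proof:* See Appendix A.

By (2), the choice $h_k=0$ gives $V\le3\kappa$. One slot therefore suffices when $a<1-\theta$, which explains the range of $a$ in (3). The second lemma turns a model into new gradient estimates.

**Lemma 2.** Let $K$ be large and $m\ge K$. For a broadcast model $\hat w$, put $d_k=\|\nabla L_k(\hat w)-\nabla L_k(w^\star)\|^2$, and suppose that $u_k,d_k\le K^3$. User $k$ can send a bit stream such that, if it is cut after $mS$ nats for any $S\ge0$, the updated estimate satisfies

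$$
u_k^{+}\le C_0\big(e^{-2S}u_k+d_k+\omega\big),\qquad C_0=2^{19}.
$$

*Proof:* See Appendix B.

**Algorithm 1.** Set $h_k=0$ and $\ell=\lceil\sqrt{\ln K}\rceil$. In epoch $j=0,1,\dots$:

1. Use one slot to compute $\hat w_j$ by Lemma 1.
2. Use $\ell$ slots to update every $h_k$ by Lemma 2, with whatever bits arrive.

The output at any time is the latest $\hat w_j$.

**Theorem 1.** Assume (3) and fix $\nu>0$. For all sufficiently large $K$ and all $m\ge K$, Algorithm 1 achieves

$$
T^\star(\epsilon,\delta)\le\big(\tau(a,b,\theta)+\nu\big)\ln K .
$$

*Proof:* See Appendix C.

### B. Delay of an Arbitrary Protocol

Algorithm 1 never waits for a slow user. Even so, some losses force every protocol to spend the time of $D$ synchronous rounds, in which round $j$ waits for each member of a set $\mathcal K_j$ to upload $mH_j$ nats. The next lemma makes no assumption on the channel statistics.

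**Lemma 3.** There is an absolute constant $c_0>0$ with the following property. Fix $K\ge\kappa\ge4$, an integer $D\ge1$, numbers $H_1,\dots,H_D\ge0$, and an integer $1\le K_1\le K/2$. Let $\mathcal K_1=\{1,\dots,K_1\}$, and let $\mathcal K_j=\{1,\dots,\lfloor K/2\rfloor\}$ for $j\ge2$. Suppose that

$$
\epsilon\le\frac K{K_1}\Big(\frac{c_0\kappa}{K^2}\Big)^{D}e^{-2(H_1+\dots+H_D)}. \tag{5}
$$

Then for each large $m$ there is a distribution on $\mathcal F$, independent of the channel, for which the following holds. Fix any channel realization that admits times $0=t_0\le\dots\le t_D$ and users $k_j\in\mathcal K_j$ with

$$
S_{k_j}(t_{j-1},t_j)\le H_j,\qquad j=1,\dots,D. \tag{6}
$$

The probability of an $\epsilon$-accurate output at time $t_D$ tends to zero as $m\to\infty$, uniformly over protocols. This includes protocols that know the realization in advance.

*Proof:* See Appendix D.

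### C. Overall Delay Analysis

Optimizing the number of rounds and their payloads in Lemma 3 gives the constant of Theorem 1.

**Theorem 2.** Assume (3) and fix $\nu>0$. For each sufficiently large $K$ and all sufficiently large $m$, we have $T^\star(\epsilon,\delta)\ge(\tau(a,b,\theta)-\nu)\ln K$. Together with Theorem 1, this gives

$$
\lim_{K\to\infty}\ \limsup_{m\to\infty}\ \Big|\frac{T^\star(\epsilon,\delta)}{\ln K}-\tau(a,b,\theta)\Big|=0 .
$$

The same limit holds if all future rates are known.

*Proof:* See Appendix E.

In (4), the integer $D$ counts rounds. Each round contributes a factor $\kappa/K$ to the error, which gives the term $-D(1-\theta)$. Each round also offers up to $K$ candidates for a straggler, which gives the term $D(1-s)_+$. At high accuracy, the maximum over $D$ becomes a constraint on $s$.

**Corollary 1.** Let $s_0=1/(2-\theta)$ and $\tau_\infty(a,b)=\inf_{s\ge s_0}(sa+b)/\psi(s)$. Then

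$$
\tau_\infty(a-1+\theta,b)\le\tau(a,b,\theta)\le\tau_\infty(a,b). \tag{7}
$$

For fixed $b$, the optimal decrease of the logarithm of the error per slot therefore satisfies

$$
\lim_{a\to\infty}\frac{a}{\tau(a,b,\theta)}=C_\theta\triangleq-(2-\theta)\ln\mathbb E\,e^{-2\rho/(2-\theta)} .
$$

If $\rho$ is not constant, then $C_\theta<2\mathbb E\rho$.

**Corollary 2.** Let $R>2\operatorname{ess\,inf}\rho$ and $E\ge0$, and put $E^\star(R)=\sup_{s\ge s_0}\{\psi(s)-sR\}$. For all large $u$, we have $\tau(Ru,Eu,\theta)<u$ if $E<E^\star(R)$, and $\tau(Ru,Eu,\theta)>u$ if $E>E^\star(R)$.

*Proof:* Both corollaries are proved in Appendix F.

In the limit of Theorem 2, consider a deadline $t=u\ln K$ with $u$ large and a target accuracy $e^{-Rt}$ with $R<C_\theta$. Corollary 2 identifies $E^\star(R)$ as the best exponent of the timeout probability.

## IV. Theoretical Results for Specific Channels

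### A. Static and On–Off Channels

If $\rho$ is constant, (4) gives $\tau=(a-1+\theta)/(2\rho)$. To first order, each user then needs $\frac m2\ln\frac{\kappa}{K\epsilon}$ nats for the entire training process. A static channel thus achieves the convergence rate $2\rho$, which makes $2\mathbb E\rho$ the natural benchmark under fading.

Now let $\rho=0$ with probability $p\in(0,1)$ and $\rho=\rho_1$ otherwise. Then $C_\theta\le(2-\theta)\ln(1/p)$ for every $\rho_1$. The ratio of $2\mathbb E\rho$ to the optimal convergence rate can therefore be arbitrarily large.

### B. Rayleigh Fading

Let $\rho=\varrho\ln(1+X)$, where $\varrho$ is the number of channel uses per parameter per slot and the signal-to-noise ratio $X$ is exponential with mean $\bar x$. The moment generating function in [1] gives

$$
\psi(s)=2s\varrho\ln\bar x-\frac1{\bar x}-\ln\Gamma\Big(1-2s\varrho,\frac1{\bar x}\Big),
$$

where $\Gamma(\cdot,\cdot)$ is the upper incomplete gamma function. For $\bar x=20$, $\varrho=1$ and $\theta=0$, we obtain $C_\theta\approx4.08$, whereas $2\mathbb E\rho\approx5.19$. The relative gap vanishes as $\varrho\to0$.

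For comparison, the iteration bound used in [1] is at least $2\kappa^3\ln(1/\epsilon)$, and each iteration takes at least one slot. The delay in Theorem 1 is $O(\ln(1/\epsilon))$ for every $\theta<1$.

## V. Conclusions

For strongly convex FL over i.i.d. fading uplinks, with many users and a large model, we determined the leading term of the minimum worst-case delay in the scaling (3). Stragglers cause a first-order loss that no protocol removes. At high accuracy the optimal convergence rate is an effective capacity whose parameter is set by $\ln\kappa/\ln K$.

The results are asymptotic, and the protocol uses $\kappa(\ln K)^{O(1)}$ feedback steps in each optimization slot. A limited downlink, correlated fading, the range $\theta\ge1$, and the converse at a fixed model dimension are not treated.

## Appendix A: Proof of Lemma 1

Here $\Lambda$ denotes a factor $(\ln K)^{O(1)}$ that may change from line to line. Note that $\Lambda\kappa/K\to0$.

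*Selection of users.* Fix $\rho_0>0$ with $q=\Pr\{\rho\ge\rho_0\}>0$. Put

$$
P=\lceil\log_2\kappa\rceil,\qquad p=q/(P+1),\qquad N=\lceil\kappa\ln^4K\rceil .
$$

Divide the slot into stages $i=0,\dots,P$, each consisting of $N$ equal steps.

The BS generates i.i.d. Bernoulli($p$) variables $\sigma_{k,i}$ that vanish whenever the current rate of user $k$ is below $\rho_0$. This is possible because a vector of $P+1$ such variables is nonzero with some probability $q'\le q$. If the rate is at least $\rho_0$, then with probability $q'/q$ the BS draws the vector conditioned on being nonzero. In all other cases it uses the zero vector.

User $k$ takes part in stage $i$ if $\sigma_{k,i}=1$, and then sends a fixed number of bits per step. The selection for a stage is therefore independent of all earlier stages.

*Encoding.* To send a vector $v$, a user first sends a header specifying the least power of two $\alpha\ge(\|v\|^2+\omega)^{1/2}$. We allow exponents in $[-K,K]$, which takes $O(\ln K)$ bits and covers every $\|v\|\le K^{O(1)}$.

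The user then sends $M=\lfloor m\rho_0/(2(P+1)N)\rfloor$ bits of the form

$$
\operatorname{sign}\big(\langle\Xi,v\rangle+\Xi_0\sqrt{\alpha^2-\|v\|^2}\big),
$$

each with a fresh shared standard Gaussian vector $(\Xi,\Xi_0)\in\mathbb R^{m+1}$. The message fits into one step, since $M\ge K^{1-\theta-o(1)}$.

The BS multiplies each sign by $\alpha\sqrt{\pi/2}\,\Xi$ and averages the results to obtain $\hat v$. By rotational invariance, $\mathbb E\hat v=v$. In every unit direction, $\hat v-v$ is sub-Gaussian with variance proxy $O(\alpha^2/M)$.

*One stage.* Let $\lambda_0=0$, let $\lambda_i=2^i$ for $i\ge1$, and put $\mu_i=1+\lambda_i$ and $c_{-1}=0$. Stage $i$ computes an approximation $c_i$ of the minimizer $w_i^\circ$ of

$$
\Phi_i(w)=L(w)+\tfrac{\lambda_i}2\|w-c_{i-1}\|^2 .
$$

Drop the stage index and write $\bar h=\frac1K\sum_kh_k$. The stage starts at $w=0$. In each step the selected users encode $v_k=\nabla L_k(w)-h_k$, and the BS sets

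$$
w\leftarrow w-\eta\Big(\bar h+\frac1{pK}\sum_k\sigma_k\hat v_k+\lambda(w-c_{i-1})\Big),\qquad \eta=\frac{\ln^3K}{\mu N}\le\frac1{\mu\kappa\ln K}.
$$

The last iterate is $c_i$. The bracket equals $\nabla\tilde\Phi(w)+\zeta$, where $\zeta=\frac1{pK}\sum_k\sigma_k(\hat v_k-v_k)$ and

$$
\tilde\Phi(w)=\langle\bar h,w\rangle+\frac1{pK}\sum_k\sigma_k\big(L_k(w)-\langle h_k,w\rangle\big)+\tfrac\lambda2\|w-c_{i-1}\|^2 .
$$

Put $v_k^\circ=\nabla L_k(w^\circ)-h_k$ and $V^\circ=\omega+\frac1K\sum_k\|v_k^\circ\|^2$. Since $\nabla\Phi(w^\circ)=0$,

$$
g\triangleq\nabla\tilde\Phi(w^\circ)=\frac1{pK}\sum_k(\sigma_k-p)v_k^\circ .
$$

A sum of independent centered vectors with norms at most $b_k$ exceeds $r$ in norm with probability at most $2\exp(-r^2/(2\sum_k b_k^2))$ [18]. This inequality and the Chernoff bound give, outside probability $O(\omega)$,

$$
\|g\|^2\le\Lambda V^\circ/K,\qquad \tfrac12\le\tfrac1{pK}\textstyle\sum_k\sigma_k\le2 .
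$$

On this event $\tilde\Phi$ is $\mu/2$-strongly convex and $4\kappa$-smooth.

For the current step, define

$$
x=w-w^\circ,\qquad x'=x-\eta\nabla\tilde\Phi(w),\qquad Q=\langle\nabla\tilde\Phi(w)-g,x\rangle\ge\tfrac\mu2\|x\|^2 .
$$

Co-coercivity of $\nabla\tilde\Phi$ gives $\|\nabla\tilde\Phi(w)-g\|^2\le4\kappa Q$. Hence

$$
\|x'\|^2\le\Big(1+\frac{\eta\mu}4\Big)\|x\|^2-(2-8\eta\kappa)\eta Q+\frac{6\eta}{\mu}\|g\|^2. \tag{8}
$$

Co-coercivity of each $\nabla L_k$ gives

$$
A\triangleq\frac1{pK}\sum_k\sigma_k\alpha_k^2\le8\kappa Q+8V^\circ/p .
$$

Given the past, $\zeta$ is sub-Gaussian in each unit direction with variance proxy $O(A/(pKM))\le\Lambda\kappa A/(Km)$. Apply this in the direction of $x'$. Also apply the triangle inequality for the sub-exponential norm to the $m$ squared coordinates of $\zeta$. Outside probability $O(\omega)$, we obtain

$$
\langle\zeta,x'\rangle^2\le\frac{\Lambda\kappa A}{Km}\|x'\|^2,\qquad\|\zeta\|^2\le\frac{\Lambda\kappa A}K .
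$$

It follows that $\|x'-\eta\zeta\|^2\le(1+1/m)\|x'\|^2+2\eta^2\Lambda\kappa A/K$. Insert (8) and the bound on $A$. Since $\eta\kappa\le1/(\mu\ln K)$, $\Lambda\kappa/K\to0$ and $1/m=o(\eta\mu)$,

$$
\|x'-\eta\zeta\|^2\le\Big(1-\frac{\eta\mu}4\Big)\|x\|^2+\frac{\eta\Lambda V^\circ}{\mu K}.
$$

Suppose that $V^\circ$ and $\|w^\circ\|$ are at most $K^{O(1)}$. Then all iterates are polynomially bounded, so all headers are in range. After $N$ steps the initial error is multiplied by at most $e^{-(\ln^3K)/4}$, while $V^\circ\ge\omega$ and $\mu\le3K$. Thus, for a fixed $\Lambda_1=(\ln K)^{O(1)}$,

$$
\|c_i-w_i^\circ\|^2\le\frac{\Lambda_1V_i^\circ}{\mu_i^2K}. \tag{9}
$$

*Combining the stages.* We use the telescoping argument of [14]. Let $G_i=\min\Phi_i-L^\star$ for $i\le P$, and let $G_{P+1}=L(c_P)-L^\star$. Then $G_0=0$ and

$$
G_{i+1}\le G_i+\mu_i\|c_i-w_i^\circ\|^2. \tag{10}
$$

For $i<P$, this follows by evaluating $\Phi_{i+1}$ at $w_i^\circ$. For $i=P$, it follows from $L\le\Phi_P$ and the $2\mu_P$-smoothness of $\Phi_P$.

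We claim that $G_i\le6\Lambda_1V/K$ for all $i$. If this holds up to index $i$, then $L(w_i^\circ)-L^\star\le G_i$, so (1) and (2) give

$$
V_i^\circ\le2V+4\kappa G_i\le3V,\qquad \|w_i^\circ\|\le\sqrt2+\sqrt{2G_i}.
$$

Hence (9) applies. Summing (10) and using $\sum_i1/\mu_i\le2$ proves the claim for $i+1$.

Take $\hat w=c_P$ and $\Lambda_0=6\Lambda_1$. The total failure probability is $O((P+1)N\omega)\le K^2\omega$. ∎

## Appendix B: Proof of Lemma 2

Let $v=\nabla L_k(\hat w)-h_k$. The user sends the header $\alpha$ of Appendix A, which takes at most $m$ bits. The numbers $x_i=v_i\sqrt m/\alpha$ satisfy $\sum_i|\lfloor x_i\rfloor|\le2m$, so their integer parts take at most $4m$ bits in signed unary code. The user then sends the first binary digit of every fractional part, then the second digit, and so on.

After $(5+l)m$ bits, $v$ is known within distance $\alpha2^{-l}$. The BS adds the decoded vector to $h_k$. If the integer parts are incomplete, it leaves $h_k$ unchanged, and the error is at most $\alpha$. At least $mS/\ln2-2$ bits arrive, so in every case

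$$
\|h_k^+-\nabla L_k(\hat w)\|\le2^7\alpha e^{-S}.
$$

Since $\alpha^2\le4(\|v\|^2+\omega)\le8(u_k+d_k)$, we get

$$
u_k^+\le\omega+2d_k+2^{18}e^{-2S}(u_k+d_k),
$$

which implies the claim. ∎

## Appendix C: Proof of Theorem 1

Write $\tau=\tau(a,b,\theta)$ and $J=\lceil(\tau+\nu/2)\ln K/\ell\rceil$. For large $K$, the model $\hat w_J$ is available by time $(\tau+\nu)\ln K$. Since $J=O(\sqrt{\ln K})$, any constant raised to the power $J$ is $K^{o(1)}$. Put

$$
\beta=2C_0\Lambda_0\kappa/K=K^{-(1-\theta)+o(1)} .
$$

Let $u_k^j$, $V_j$ and $d_k^j$ be the quantities of Lemmas 1 and 2 in epoch $j$. Let $\mathcal E$ be the event that the conclusion of Lemma 1 holds in epochs $0,\dots,J$. As long as it holds, (2) gives $\frac1K\sum_kC_0d_k^j\le\beta V_j$, and Lemma 2 gives $V_{j+1}\le3C_0V_j$. Since $V_0\le3\kappa$, the hypotheses of both lemmas persist. Therefore $\Pr\{\mathcal E^c\}\le(J+1)K^2\omega$.

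*Expansion of the error.* Define weights $y_k^{-1}=u_k^0/V_0$ and $y_k^j=C_0d_k^j/(\beta V_j)$ for $j\ge0$. If the average of $y^j$ exceeds one, replace $y^j$ by zero. This never happens on $\mathcal E$.

Let $\xi_k^j=C_0e^{-2S_k^j}$, where $S_k^j$ is the accumulated rate of user $k$ over the $\ell$ refinement slots of epoch $j$. On $\mathcal E$,

$$
u_k^{j+1}\le\xi_k^ju_k^j+\beta y_k^jV_j+C_0\omega .
$$

Define

$$
X(i,j)=\frac1K\sum_ky_k^i\prod_{i<l<j}\xi_k^l .
$$

Iterating the recursion and using $\Lambda_0V_0/K\le\beta$, we obtain on $\mathcal E$

$$
L(\hat w_J)-L^\star\le(3C_0)^J\omega+\sum_{D\ge1}\ \sum_{-1=j_0<\dots<j_D=J}\beta^D\prod_{i=1}^DX(j_{i-1},j_i). \tag{11}
$$

The double sum has $2^J$ terms. A timeout on $\mathcal E$ forces one of them to exceed $\epsilon2^{-J-1}=K^{-a+o(1)}$. Each product of $X$'s is at most $C_0^J$, so this is impossible for terms with $D>a/(1-\theta)$.

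*Moments.* Given the history through epoch $i$, the weights $y^i$ are fixed and the later rates are independent. For every $s>0$,

$$
\mathbb E\big[X(i,j)^s\mid\text{history}\big]\le K^{(1-s)_+}\big(C_0^se^{-\ell\psi(s)}\big)^{j-i-1}.
$$

For $s\ge1$ this is Jensen's inequality. For $s<1$ it follows from subadditivity of $x^s$ and from $\sum_k(y_k^i/K)^s\le K^{1-s}$.

The $D$ factors of a term in (11) contain the rates of $J+1-D$ epochs. By successive conditioning and Markov's inequality, the term exceeds the threshold with probability at most

$$
K^{\,s(a-D(1-\theta))+D(1-s)_+-(\tau+\nu/2)\psi(s)+o(1)} .
$$

For each of the finitely many $D\le a/(1-\theta)$, choose $s_D$ at which the ratio in (4) is below $\tau+\nu/4$. The probability is then at most $K^{-b-\nu\psi(s_D)/4+o(1)}$. Summing over the $K^{o(1)}$ terms and adding $\Pr\{\mathcal E^c\}$ gives less than $\delta$ for large $K$. ∎

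## Appendix D: Proof of Lemma 3

In this appendix $o(1)$ refers to $m\to\infty$. We define a pointer chasing problem, embed it in $\mathcal F$, and show that it cannot be solved by time $t_D$.

### 1) The pointer chasing problem

Let $n=\lceil m^{1/4}\rceil$, $m'=m-(D-1)n$ and $\vartheta_j=e^{-H_j-2}$. By the Minkowski–Hlawka theorem [19], there is a lattice $\Gamma_j\subset\mathbb R^{m'}$ with minimum distance at least $\vartheta_j$ and covolume at most the volume of a ball of radius $\vartheta_j$. That volume is at most $(2\pi e/m')^{m'/2}\vartheta_j^{m'}$.

Let $\mu_j$ be the distribution on $\Gamma_j$ proportional to $e^{-m'\|z\|^2/2}$. By Poisson summation, as in [20], the function $x\mapsto\sum_{z\in\Gamma_j}e^{-m'\|z-x\|^2/2}$ is largest at $x=0$. Its value there is at least $(2\pi/m')^{m'/2}$ divided by the covolume. Hence

$$
\max_z\mu_j(z)\le e^{-m'(H_j+3/2)},\qquad\mathbb E_{\mu_j}e^{\langle x,z\rangle}\le e^{\|x\|^2/(2m')}. \tag{12}
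$$

The following data are drawn independently.

- Each user $k\in\mathcal K_j$ holds *labels* $z_{k,j,i}\sim\mu_j$ for $i=1,\dots,n$. At level $j=1$ only $i=1$ is used.
- The $\lceil K/2\rceil$ users with $k>\lfloor K/2\rfloor$ all hold the same *hash tables* $f_j:\Gamma_j\to\{1,\dots,n\}$ for $j<D$. Their entries are i.i.d. uniform.

Define

$$
i_1=1,\qquad Z_j=\sum_{k\in\mathcal K_j}z_{k,j,i_j},\qquad i_{j+1}=f_j(Z_j).
$$

The task is to find $Z_D$.

Call the labels *regular* if each has $\|z\|^2\le2$ and any two different labels have $|\langle z,z'\rangle|\le m^{-1/3}$. Integrating the second bound in (12) over a Gaussian $x$ gives $\mathbb Ee^{m'\|z\|^2/4}\le2^{m'/2}$. Hence $\Pr\{\|z\|^2>2\}\le(2/e)^{m'/2}$. Given $\|z'\|^2\le2$, the inner product condition fails with probability at most $2\exp(-m'm^{-2/3}/4)$.

There are at most $KDn$ labels, so they are regular with probability $1-o(1)$. For large $m$, regular labels have a Gram matrix of norm at most $3$, and they satisfy $\|Z_j\|\le2\sqrt K$.

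### 2) The losses

For a small absolute constant $c\le1/64$, define the scales

$$
r_1=\sqrt{K/K_1},\qquad\gamma_j=\frac{c\sqrt\kappa\,r_j}{2K},\qquad R_j=\frac{\gamma_j\vartheta_j}2,\qquad r_{j+1}=cR_j .
$$

A *node* of depth $j$ is a sequence $u=(Z_1',\dots,Z_j')$ with $Z_l'\in\Gamma_l$ and $\|Z_l'\|\le2\sqrt K$. Its ball is the open ball of radius $R_j$ centered at $x_u=\sum_{l\le j}\gamma_lZ_l'$.

Balls of siblings are disjoint, because their centers are at least $2R_j$ apart. The ball of a child lies within distance

$$
2\sqrt K\gamma_{j+1}+R_{j+1}\le\tfrac32c^2R_j<R_j/2
$$

of its parent's center. Thus all balls of equal depth are disjoint.

Fix three smooth functions:

- a convex $\Psi$ with $\Psi=0$ on $(-\infty,\frac14]$, $\Psi'=1$ on $[\frac12,\infty)$ and $\Psi''\le8$;
- a cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$;
- a bounded $\Theta\ge0$ with $\Theta'=-4$ on $[0,2]$, $|\Theta'|\le4$ and $|\Theta''|\le\frac12$.

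Write $w=(v,y)$, where $v\in\mathbb R^{m'}$ and $y=(y_{j,i})_{2\le j\le D,\ i\le n}$. Let $y_{1,1}$ denote the constant $r_1$. A user $k\le\lfloor K/2\rfloor$ has the loss

$$
L_k(w)=\|w\|^2+c\sum_{j:\,k\in\mathcal K_j}\sum_ir_j^2\,\Psi\Big(\frac{y_{j,i}-\sqrt\kappa\,\langle z_{k,j,i},v\rangle}{r_j}\Big). \tag{13}
$$

Every other user has the loss

$$
L_k(w)=\|w\|^2+\sum_{j<D}\ \sum_{u=(Z'_1,\dots,Z'_j)}r_{j+1}^2\,\chi\Big(\frac{\|v-x_u\|}{R_j}\Big)\,\Theta\Big(\frac{y_{j+1,f_j(Z_j')}}{r_{j+1}}\Big). \tag{14}
$$

*Membership in $\mathcal F$.* Assume that the labels are regular. The sum in (13) is convex, and its Hessian has norm at most $8c(3\kappa+1)\le\kappa/2$. The Hessian of (13) therefore lies between $2I$ and $\kappa I$.

In (14), the nodes whose balls contain $v$ form a chain. For all but the deepest of them, $\chi$ equals one near $v$. The second derivatives in $y$ occupy distinct diagonal positions, and each has absolute value at most $\frac12$. The remaining blocks come from the deepest node and have norm $O(r_{j+1}/R_j)=O(c)$, with an absolute implied constant. For small $c$, the Hessian of (14) lies between $I$ and $3I$.

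All losses are nonnegative. The losses (13) contribute at most $cr_1^2K_1/K=c$ to $L(0)$. Since $r_2\le c^2$ and $r_{j+1}\le c^2r_j$, the losses (14) contribute $O(c^4)$. Thus (1) holds.

*The minimizer.* We claim that $w^\star$ is given by

$$
v^\star=\sum_{j\le D}\gamma_jZ_j,\qquad y^\star_{j,i}=\bar y\,r_j\mathbf 1\{i=i_j\},\qquad\bar y=\frac{4\lceil K/2\rceil-c\lfloor K/2\rfloor}{2K}\in[\tfrac34,2].
$$

Regularity gives, for every label,

$$
\sqrt\kappa\,|\langle z_{k,j,i},v^\star\rangle|\le2\sqrt\kappa\gamma_j+o(1)\le cr_j+o(1)<r_j/4 .
$$

At the proposed point, therefore, $\Psi'=1$ in the terms with $i=i_j$ and $\Psi'=0$ in all others.

The point $v^\star$ is the center of the node $(Z_1,\dots,Z_D)$. For $v$ near $v^\star$, the sum in (14) reduces to $\sum_{j\ge2}r_j^2\Theta(y_{j,i_j}/r_j)$. Hence

$$
\nabla_vL=2v^\star-\frac{c\sqrt\kappa}K\sum_jr_jZ_j=0,\qquad
\frac{\partial L}{\partial y_{j,i_j}}=r_j\Big(2\bar y+\frac{c\lfloor K/2\rfloor-4\lceil K/2\rceil}K\Big)=0 .
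$$

The other partial derivatives also vanish, which proves the claim.

Take $c_0=c^4e^{-4}/16$. Then (5) reads $\epsilon\le c^2R_D^2$. An $\epsilon$-accurate model is within distance $\sqrt{2\epsilon}<R_D$ of $w^\star$. Its $v$ component identifies the correct ball of depth $D$, and hence identifies $Z_D$.

The distribution in the lemma is that of (13)–(14) conditioned on regularity. Removing the conditioning changes probabilities by $o(1)$, with the protocol extended arbitrarily to the other inputs. It remains to show that, for independent data, the BS finds $Z_D$ with probability $o(1)$.

### 3) The communication bound

Fix the channel realization and the shared randomness. The protocol is now deterministic, with a fixed order of speakers. Merge the holders of the hash tables into one party.

Let $\Pi_j$ be the bits delivered by time $t_j$. Its entropy is at most $Bm$, where $B=\sum_kS_k(0,t_D)$ does not depend on $m$. The inputs that produce a given transcript form a product set. The data of the parties are therefore conditionally independent given $\Pi_j$.

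We use the following observation twice. Suppose that a party holds a table $(W_i)$ of independent entries, and further data $X'$ independent of that table. Let $Y$ be the data of all other parties, and let $\Pi$ be one of the transcripts. Let $\Delta_i$ be the relative entropy of the law of $W_i$ given $(\Pi,X')$ with respect to its prior. Then

$$
\sum_i\mathbb E\Delta_i\le I\big((W_i)_i;\Pi\mid X'\big)\le Bm. \tag{15}
$$

By conditional independence, conditioning on $Y$ as well does not change these laws.

We prove two statements by induction.

- $(\mathrm A_j)$ Every list of at most $m^3$ points determined by $\Pi_j$ and the hash tables contains $Z_j$ with probability $o(1)$.
- $(\mathrm B_j)$ For $j\ge2$, the joint law of $i_j$, $\Pi_{j-1}$ and all labels is within $o(1)$ in total variation of the law in which $i_j$ is replaced by an independent uniform index.

*Proof of $(\mathrm A_1)$, and of $(\mathrm A_j)$ from $(\mathrm B_j)$.* Apply (15) to the level-$j$ labels of user $k_j$. Take $\Pi=\Pi_{j-1}$, and let $X'$ be that user's labels at levels below $j$.

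The set $\{i:\Delta_i>m/\sqrt n\}$ has expected size at most $B\sqrt n$. It is determined by $\Pi_{j-1}$ and the labels. By $(\mathrm B_j)$, it contains $i_j$ with probability at most $B/\sqrt n+o(1)$. For $j=1$ it is empty, because $\Pi_0$ is empty.

Condition on $(\Pi_{j-1},X',Y)$. This fixes $i_j$, the hash tables, and all summands of $Z_j$ except $z=z_{k_j,j,i_j}$. The transcript $\Pi_j$ is now determined by the bits that user $k_j$ delivers in $(t_{j-1},t_j]$. By (6), it has at most $2e^{mH_j}$ possible values.

Consequently, $Z_j$ can be in the list only if $z$ lies in a fixed set $\mathcal S$ of size at most $2m^3e^{mH_j}$. By (12) and $m-m'=o(m)$, we have $\mu_j(\mathcal S)\le e^{-m}$ for large $m$. The data processing inequality for relative entropy bounds the conditional probability of $z\in\mathcal S$ by

$$
\frac{\Delta_{i_j}+\ln2}{\ln(1/\mu_j(\mathcal S))}\le\frac{\Delta_{i_j}+\ln 2}{m}.
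$$

Since $\Delta_{i_j}\le m/\sqrt n$ with probability $1-o(1)$, statement $(\mathrm A_j)$ follows.

*Proof of $(\mathrm B_{j+1})$ from $(\mathrm A_j)$.* Apply (15) to the table $f_j$, with $\Pi=\Pi_j$ and $X'=(f_1,\dots,f_{j-1})$. The set $\{Z\in\Gamma_j:\Delta_Z>1/m\}$ is determined by $\Pi_j$ and the hash tables. Its expected size is at most $Bm^2$, so its size exceeds $m^3$ with probability at most $B/m$. By $(\mathrm A_j)$, it contains $Z_j$ with probability $o(1)$.

Condition on $\Pi_j$, $X'$ and all labels. This fixes $Z_j$. When $\Delta_{Z_j}\le1/m$, Pinsker's inequality shows that the conditional law of $i_{j+1}=f_j(Z_j)$ is within $m^{-1/2}$ of uniform. This proves $(\mathrm B_{j+1})$.

Finally, apply $(\mathrm A_D)$ to the one-element list formed by the guess of the BS. The error terms do not depend on the protocol, and they depend on the realization only through $B$. ∎

## Appendix E: Proof of Theorem 2

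Write $\tau=\tau(a,b,\theta)$. We may assume that $\tau>\nu$. Fix $\tau-\nu<\tau'<\tau''<\tau$.

Choose a maximizing $D$ in (4) for which $A=a-D(1-\theta)>0$. Such a choice exists, because a term with $A=0$ equals $b/\psi(\infty)$, which is at most the term with $D=1$.

*Choice of the straggler rate.* Consider the continuous concave function

$$
g(s)=\tau''\psi(s)-sA-D(1-s)_+,\qquad s\ge0 .
$$

By (4), $g(s)<b$ for every $s$. For $s\ge1$, we have $g(s)\le(\tau''/\tau)(sA+b)-sA$, which tends to $-\infty$. Hence $g$ has a maximizer $s^\star\ge0$.

Let $x=\psi'(s^\star)>0$, using the right derivative if $s^\star=0$. The optimality condition shows that $x$ is finite and provides $\sigma\in[0,D]$ with

$$
\sigma+\tau''x\le A,\qquad s^\star(A-\sigma-\tau''x)=0,\qquad\sigma(1-s^\star)=D(1-s^\star)_+ .
$$

Specifically, $\sigma=D$ if $s^\star<1$, $\sigma=0$ if $s^\star>1$, and $\sigma=A-\tau''x$ if $s^\star=1$. Put

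$$
I_x=\sup_{s\ge0}\{\psi(s)-sx\}=\psi(s^\star)-s^\star x\ge0 .
$$

The relations above give $\tau''I_x-\sigma=g(s^\star)$. Therefore

$$
\sigma+\tau'x<A,\qquad\tau'I_x-\sigma<b. \tag{16}
$$

Cramér's theorem for half-lines, which needs no moment assumption [21], states that

$$
\Pr\{2S_k(0,n)\le xn\}=e^{-n(I_x+o(1))}\qquad\text{as }n\to\infty .
$$

*Choice of the rounds.* Let $D'=\max\{1,\lceil\sigma\rceil\}\le D$. Put $\sigma_1=\sigma-D'+1\in[0,1]$ and $\sigma_j=1$ for $2\le j\le D'$. Let $p_j=\sigma_j/\sigma$, with $p_1=1$ if $\sigma=0$. The $p_j$ are positive and sum to one. We apply Lemma 3 with $D'$ rounds and

$$
K_1=\lceil K^{\sigma_1}/4\rceil,\qquad t_j-t_{j-1}=\lceil p_j\tau'\ln K\rceil,\qquad H_j=x(t_j-t_{j-1})/2 .
$$

The right side of (5) is $K^{-D'(1-\theta)-\sigma-\tau'x+o(1)}$. By (16), it exceeds $\epsilon$ for large $K$.

Interval $j$ has $|\mathcal K_j|=K^{p_j\sigma+o(1)}$ candidate users. Each satisfies its inequality in (6) with probability $K^{-p_j\tau'I_x+o(1)}$, independently over users and intervals. There are two cases.

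- If $\tau'I_x<\sigma$, then (6) holds with probability tending to one.
- Otherwise, (6) holds with probability at least $K^{\sigma-\tau'I_x-o(1)}$.

By (3) and (16), this probability is strictly greater than $\delta$ in both cases once $K$ is large.

Fix such a $K$ and let $m\to\infty$. By Lemma 3 and dominated convergence over the channel, every protocol fails at time $t_{D'}$ with probability greater than $\delta$, on average over the instance. It therefore does so on some instance in $\mathcal F$. A protocol may keep an earlier output until $t_{D'}$, so

$$
T^\star(\epsilon,\delta)>t_{D'}\ge\tau'\ln K .
$$

Lemma 3 allows advance knowledge of the channel, so the bound holds in that case as well. ∎

## Appendix F: Proofs of Corollaries 1 and 2

The numerator in (4) equals $sa+b+D\phi(s)$, where $\phi(s)=(1-s)_+-s(1-\theta)$. Since $\phi(s)\le0$ for $s\ge s_0$, the upper bound in (7) follows.

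For the lower bound, put $a'=a-1+\theta$ and $g(s)=\tau_\infty(a',b)\psi(s)-sa'$. This function is concave, and $g\le b$ on $[s_0,\infty)$. Let

$$
x=\frac{(-g'(s_0))_+}{2-\theta}\le\frac{a'}{2-\theta}.
$$

If $x=0$, then $g\le b$ everywhere. If $x>0$, the tangent at $s_0$ gives $g(s)\le b+x(1-(2-\theta)s)$. In both cases $g(s)\le b+x\phi(s)$ for all $s>0$.

The integer $D=\lfloor x\rfloor+1$ is admissible in (4). Since $0<D-x\le1$ and $\phi(s)\ge-s(1-\theta)$,

$$
sa+b+D\phi(s)\ge sa'+b+x\phi(s)\ge\tau_\infty(a',b)\,\psi(s).
$$

This proves (7).

Because $\psi(s)/s$ is nonincreasing,

$$
\frac{as_0}{\psi(s_0)}\le\tau_\infty(a,b)\le\frac{as_0+b}{\psi(s_0)} .
$$

Hence $a/\tau\to\psi(s_0)/s_0=C_\theta$. The strict inequality $C_\theta<2\mathbb E\rho$ is Jensen's inequality. This proves Corollary 1.

If $E<E^\star(R)$, then $\tau_\infty(R,E)<1$. If $E>E^\star(R)$, the continuous ratio $(sR+E)/\psi(s)$ exceeds one at every $s\ge s_0$. Its limit at infinity also exceeds one, since $\psi(s)/s\to2\operatorname{ess\,inf}\rho<R$. Thus $\tau_\infty(R,E)>1$.

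By (7) and the homogeneity of $\tau_\infty$, for large $u$,

$$
\Big(1-\frac1{Ru}\Big)\tau_\infty(R,E)\le\frac{\tau(Ru,Eu,\theta)}u\le\tau_\infty(R,E),
$$

which proves Corollary 2. ∎
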